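# Acting on confidence bounds under geometric-process models: When cautious replacement stops learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a Weibull geometric process (GP), a generalized fiducial interval for the optimal replacement time can be recomputed after every cycle, and its lower end is the natural choice for a risk-averse operator. Once carried out, that choice censors the data from which the next interval is computed. This paper asks whether the operator still learns the optimum. We show that a policy supported by the likelihood either learns or locks in, meaning that failures cease and replacement becomes arbitrarily premature. For nondecreasing $1\le K_n=O(\log n)$, replacement in cycle $n$ at the fiducial quantile of level $e^{-K_n}/n$ learns almost surely if and only if $\sum_n 1/(nK_n^3)=\infty$. The same test governs likelihood-ratio bounds with cutoff $K_n$. Thus every fixed fiducial level learns, as does the level $1/(n\log^2 n)$. The level $1/n^2$ locks in with positive probability, and this probability tends to one as failures become expensive. The Wald lower bound locks in with positive probability at every fixed confidence level above one half.

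## 1 Introduction

Preventive replacement avoids a failure and, in doing so, discards the observation that the failure would have supplied. This tension is sharpest when lifetimes drift from cycle to cycle, because each decision then extrapolates an estimated trend. The geometric process (GP) of Lam (1988) is a standard model for such drift. Wu et al. (2026) combined it with the one-cycle cost criterion (Coolen-Schrijner and Coolen, 2007) and generalized fiducial inference (Hannig, 2009) to obtain an interval for the optimal replacement time in each cycle. They compared three strategies, which replace at the point estimate, the lower bound and the upper bound.

Their theory and case study concern records in which every cycle runs to failure. An operator who adopts one of the strategies does not obtain such a record. Under the lower-bound strategy in particular, a wide interval causes early replacement, early replacement yields little information, and extrapolating one cycle further widens the interval again. Does the lower-bound strategy survive being implemented, and how cautious can it afford to be?

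Adaptive age replacement has long been studied for identically distributed lifetimes, through Bayesian updating (Fox, 1967), maximum likelihood (Menyhértová, 1980) and nonparametric methods (Bather, 1977; Frees and Ruppert, 1985). The closest result is that of Drent et al. (2020), who showed that a myopic Bayesian policy learns an unknown parameter almost surely despite its own censoring. Recent work treats regret in block replacement (Ganesaraman and Kulkarni, 2026) and condition-based policies built on a consistent estimator (Moradi et al., 2026). None of these studies has to learn a trend across cycles from self-censored lifetimes. Incomplete learning itself is familiar in adaptive control (Lai and Robbins, 1982; Keskin and Zeevi, 2018) and resembles the spiral-down effect in revenue management (Cooper et al., 2006). In the present problem, however, the plug-in rule always learns, and the danger comes from caution. To our knowledge, the amount of caution compatible with learning has not been determined before.

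The paper makes three contributions. First, we prove that a broad class of policies has only two possible long-run behaviors, without a compact parameter space or forced exploration. Second, we give a necessary and sufficient condition for almost sure learning under fiducial and likelihood-ratio bounds. It shows that all three strategies of Wu et al. (2026) learn. Third, we show that the Wald lower bound fails, although the Wald and fiducial approximations agree to first order on uncensored samples.

Section 2 defines the model and the policies. Section 3 presents the dichotomy and the integral test, and Section 4 treats Wald bounds. Section 5 draws the implications for maintenance, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 GP model and replacement policies

### 2.1 Observation scheme

Let $X_1,X_2,\dots$ be independent, with
$$\Pr(X_i>x)=\exp\{-(a^{i-1}x/\eta)^m\}.$$
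The parameter $\theta=(a,m,\eta)\in(0,\infty)^3$ is unknown, with true value $\theta_0=(a_0,m_0,\eta_0)$. Let $C_f>C_p>0$ be the corrective and preventive costs, and let $f_n$ and $R_n$ be the density and reliability function of $X_n$. The one-cycle cost rate and its minimizer are
$$\mathcal C_n(\tau)=C_f\int_0^\tau \frac{f_n(x)}{x}\,dx+\frac{C_pR_n(\tau)}{\tau},\qquad \tau_n^*(\theta)=\frac{\eta}{a^{n-1}}\left\{\frac{C_p}{m(C_f-C_p)}\right\}^{1/m}.$$
For $m\le1$ the integral diverges at zero, but cost differences remain finite and have the same minimizer. We use the formula for all $m>0$ and write $\tau_n^*=\tau_n^*(\theta_0)$.

The first $k\ge3$ cycles run to failure. In each cycle $n>k$, the operator chooses $\tau_n$ from the past data and observes $\min(X_n,\tau_n)$ and $\delta_n=1\{X_n\le\tau_n\}$. The GP index advances whether a cycle ends correctively or preventively. Let $\ell_n(\theta)$ be the censored log-likelihood of the first $n$ cycles.

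### 2.2 Policies based on confidence bounds

The fiducial density of Wu et al. (2026, Section 4.2) is the likelihood multiplied by $1/(am\eta)$. We retain this weight under censoring, so the density after $n$ cycles is proportional to $e^{\ell_n(\theta)}/(am\eta)$. We also define
$$\mathcal R_n(\Delta)=\{\theta:\ell_{n-1}(\theta)\ge\max\ell_{n-1}-\Delta\}.$$
The following policies use the first $n-1$ cycles to choose $\tau_n$.

1. The *fiducial policy* with deterministic levels $\gamma_n\in(0,1)$ takes the $\gamma_n$-quantile of $\tau_n^*(\theta)$ under the fiducial density.
2. The *likelihood-ratio policy* with deterministic cutoffs $\Delta_n\ge0$ takes the minimum of $\tau_n^*(\theta)$ over $\mathcal R_n(\Delta_n)$. The cutoff zero gives the plug-in policy.
3. The *Wald policy* with multiplier $z>0$ takes $\log\tau_n=\log\tau_n^*(\hat\theta)-z\,\mathrm{se}$. Here $\hat\theta$ is the maximum likelihood (ML) estimate, and $\mathrm{se}$ is the delta-method standard error based on the observed information.

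Section S1 shows that these policies are well defined almost surely.

**Definition.** A policy *learns* on a sample path if $\tau_n/\tau_n^*\to1$. It *locks in* if only finitely many failures occur and $\tau_n/\tau_n^*\to0$.

Our negative results concern an extreme form of lock-in, namely the event
$$\mathcal L=\Big\{\delta_n=0\text{ for all }n>k,\ \ \limsup_{n\to\infty} n^{-1}\log(\tau_n/\tau_n^*)<0\Big\}.$$

## 3 Learning and lock-in under generalized inference

### 3.1 A dichotomy

Call a policy *likelihood supported* if, almost surely, there are a finite $C$ and points $\theta_n$ such that, for all large $n$,
$$\tau_n=\tau_n^*(\theta_n),\qquad \ell_{n-1}(\theta_n)\ge\ell_{n-1}(\theta_0)-C\log n.$$
Such a policy cannot oscillate indefinitely or settle at a wrong positive multiple of the optimum. The proof of the following theorem is in Section S2.

**Theorem 1.**

(i) *Likelihood-ratio policies with $\Delta_n=O(\log n)$ are likelihood supported. So are fiducial policies with $n^{-A}\le\gamma_n\le1-n^{-A}$ for some $A>0$ and all large $n$.*

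(ii) *Under a likelihood-supported policy, almost surely either*
$$\tau_n/\tau_n^*=1+O(n^{-1/2}\log^2n),\tag{1}$$
*or only finitely many failures occur and $\tau_n/\tau_n^*=O(n^{-2/m_0})$.*

### 3.2 An integral test

We next determine when the second alternative can occur. The proof is in Sections S3 and S4.

**Theorem 2.** *Fix $\theta_0$, $k\ge3$ and $C_f>C_p>0$. Let $K_n\ge1$ be nondecreasing, and put*
$$S=\sum_{n\ge1}\frac1{nK_n^3}.$$

(a) *Suppose that $S=\infty$ and $K_n=O(\log n)$. Then (1) holds almost surely for*

- *every fiducial policy with $e^{-K_n}/n\le\gamma_n\le1-n^{-A}$ for some $A>0$ and all large $n$;*
- *every policy with $\tau_n=\tau_n^*(\theta_n)$ and $\theta_n\in\mathcal R_n(K_n)$ for all large $n$, including the plug-in policy and likelihood-ratio policies with $\Delta_n\le K_n$.*

(b) *Suppose that $S<\infty$. Consider a fiducial policy with $\gamma_n\le e^{-K_n}/n$ for all large $n$, or a likelihood-ratio policy with $\Delta_n\ge K_n$ for all large $n$. Then $\Pr(\mathcal L)>0$. Moreover, $\Pr(\mathcal L)\to1$ as $C_f/C_p\to\infty$.*

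The cube has a simple interpretation. A log-likelihood allowance of $K$ admits shape parameters of order $K$. Such a parameter predicts a failure before its own optimal time with probability of order $1/K$, so about $K^2$ failure-free cycles are needed to exclude it. After those cycles, the logarithm of the bound need only gain about $1/K$ on its previous trend. The gain per cycle is therefore $1/K^3$, which changes the slope of the trend by $1/(nK^3)$. Escape is guaranteed exactly when these corrections have an infinite sum. The factor $1/n$ in the fiducial level is the width, in the trend direction, of the set of parameters concerned.

**Remark.** The unknown ratio is essential. If $a$ is known, every likelihood-supported policy learns almost surely, as explained at the end of Section S2.

## 4 Comparison with Wald bounds

Surviving to age $\tau_n$ is evidence against the pessimistic parameters that recommended $\tau_n$. The fiducial distribution registers this evidence. A Wald bound uses only the curvature of the likelihood at the ML estimate, under which the survival may have been almost certain. The observed information can then remain bounded while the standard error grows linearly through extrapolation. The proof of the following theorem is in Section S5.

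**Theorem 3.** *For every $z>0$, $\theta_0$, $k\ge3$ and $C_f>C_p>0$, the Wald policy has $\Pr(\mathcal L)>0$. Moreover,*
$$\liminf_{k\to\infty}\ \liminf_{C_f/C_p\to\infty}\Pr(\mathcal L)\ge\Phi(z),$$
*where $\Phi$ is the standard normal distribution function.*

In this limit, the probability of never seeing another failure is at least the nominal confidence level. A large initial sample therefore gives no protection that is uniform in the cost ratio.

## 5 Maintenance implications

Table 1 applies Theorems 2 and 3 to common choices. Its conclusions hold for every true parameter and cost ratio.

**Table 1.** Long-run behavior of replacement policies.

| Policy | Learns almost surely | Locks in with positive probability |
|---|---|---|
| Plug-in | always | never |
| Fiducial, fixed level | always | never |
| Fiducial, $\gamma_n=1/(n\log^2n)$ | always | never |
| Fiducial, $\gamma_n=n^{-\beta}$, $\beta>0$ | $\beta\le1$ | $\beta>1$ |
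| Fiducial, $\gamma_n=n^{-1}\exp\{-(\log n)^\beta\}$, $\beta\ge0$ | $\beta\le1/3$ | $\beta>1/3$ |
| Likelihood ratio, $\Delta_n=(\log n)^\beta$, $\beta\ge0$ | $\beta\le1/3$ | $\beta>1/3$ |
| Wald, fixed $z>0$ | never | always |

An operator who wants the nominal error levels to have a finite sum can use $1/(n\log^2n)$, but should avoid the familiar schedule $1/n^2$. Likewise, the cutoff $\log n$, which is standard for optimistic bandit algorithms (Garivier and Cappé, 2011), is too large when used pessimistically here.

Lock-in produces a flawless failure record and is very expensive. Suppose that $m_0>1$. The quantities $\tau_n^*\mathcal C_n(\tau_n^*)$ and $R_n(\tau_n^*)$ do not depend on $n$, and $\mathcal C_n(\tau_n)\ge C_pR_n(\tau_n^*)/\tau_n$ whenever $\tau_n\le\tau_n^*$. Hence, on $\mathcal L$, the relative cost $\mathcal C_n(\tau_n)/\mathcal C_n(\tau_n^*)$ grows at least geometrically.

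## 6 Conclusion

Confidence bounds that behave alike on complete failure records can behave in opposite ways once they control the data. Under the Weibull GP, fixed-level fiducial bounds always recover the optimal replacement time, whereas Wald lower bounds may never do so. The series $\sum 1/(nK_n^3)$ marks how quickly caution may increase before fiducial and likelihood-ratio bounds fail as well. The results concern long-run behavior under a correctly specified Weibull baseline. They do not give numerical lock-in probabilities for a particular cost ratio or assert finite-sample coverage under censoring.

# Supplementary Material

The symbols $c$ and $C$ denote positive finite constants that may change from line to line and may depend on the sample path. The proofs use mixture martingales (Robbins, 1970) and the link between half log-likelihood ratios and Hellinger distance (Wong and Shen, 1995). The counting step in Section S2 is in the spirit of Russo and Van Roy (2013). All required estimates of these kinds are proved below.

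## S1 Standardization and likelihood bounds

Measure age $x$ in cycle $i$ by $w=m_0\log(a_0^{i-1}x/\eta_0)$. Let $\varepsilon_i$ and $s_i$ be the images of $X_i$ and $\tau_i$, with $s_i=\infty$ for $i\le k$. Put $W_i=\min(\varepsilon_i,s_i)$. The $\varepsilon_i$ are i.i.d. with $\Pr(\varepsilon_i>w)=\exp(-e^w)$.

Replace $\theta$ by $\vartheta=(r,p,q)\in\Theta=(0,\infty)\times\mathbb R^2$, where
$$r=m/m_0,\qquad q=m\log(a/a_0),\qquad p=m\log(\eta_0/\eta)-q.$$
The cumulative hazard in cycle $i$ becomes $e^{rw+p+qi}$, and the true value is $\vartheta_0=(1,0,0)$. Write $\|\vartheta\|=|r|+|p|+|q|$ and $\kappa=C_p/\{m_0(C_f-C_p)\}$. The image of $\tau_n^*(\theta)$ is
$$\lambda_n(\vartheta)=\frac{\log(\kappa/r)-p-qn}{r}.\tag{S1}$$
In particular, $\tau_n/\tau_n^*=\exp\{(s_n-\log\kappa)/m_0\}$. Up to an additive constant,
$$\ell_n(\vartheta)=\sum_{i\le n}\{\delta_i(\log r+u_i)-e^{u_i}\},\qquad u_i=rW_i+p+qi,\tag{S2}$$
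and we take this as its normalization. The measure $da\,dm\,d\eta/(am\eta)$ is proportional to $r^{-3}d\vartheta$. The fiducial density is therefore proportional to $e^{\tilde\ell_n}$, where $\tilde\ell_n=\ell_n-3\log r$. Both $\ell_n$ and $\tilde\ell_n$ are concave for $n\ge k$, because there are at least three failures.

Call $\mathbf y\in\mathbb R^k$ *regular* if $y_1-2y_2+y_3\ne0$. The vector $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$ is almost surely regular, and then $\vartheta\mapsto(u_1,u_2,u_3)$ is an invertible linear map. Since $u-e^u\le-|u|$, for each fixed $N\ge k$ we have
$$\max\{\ell_N(\vartheta),\tilde\ell_N(\vartheta)\}\le C-c\|\vartheta\|,\tag{S3}$$
with constants depending on the first $N$ cycles. Also, $\ell_N$ has a negative definite Hessian and tends uniformly to $-\infty$ as $r\to0$. Thus the fiducial distribution is proper, the ML estimate exists uniquely, and the likelihood regions are compact.

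Put $L_n=\ell_n-\ell_n(\vartheta_0)$ and $\tilde L_n=L_n-3\log r$. In terms of the log hazard ratio $U_i(w)=\log r+(r-1)w+p+qi$,
$$L_n(\vartheta)=\sum_{i\le n}\Big\{\delta_iU_i(W_i)-\int_{-\infty}^{W_i}(e^{U_i(w)}-1)e^w\,dw\Big\}.\tag{S4}$$

**Lemma S1.** *Under any policy, almost surely there are $c,C$ such that, for all $n\ge k$,*

(i) *$\min(L_n,\tilde L_n)\ge-C$ on $B_n=\{\vartheta:\|\vartheta-\vartheta_0\|\le n^{-3}\}$;*

(ii) *$\max\{L_n(\vartheta),\tilde L_n(\vartheta)\}\le C\log n-c\|\vartheta\|$ for all $\vartheta\in\Theta$.*

*Proof.* On $B_n$, we have $|U_i(w)|\le2n^{-2}(1+|w|)\le(1+|w|)/2$ for $i\le n$. Hence (S4) gives $|L_n|\le2n^{-2}\sum_{i\le n}V_i$, where
$$V_i=1+|\varepsilon_i|+\int_{-\infty}^{\varepsilon_i}(1+|w|)e^{w+(1+|w|)/2}\,dw.$$
The $V_i$ are i.i.d. and integrable, so the strong law proves (i).

For (ii), condition on the first $k$ cycles. By (S3), there is $c_0>0$ such that
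$$M_n=\int_\Theta\exp\{\tilde L_n(\vartheta)+c_0\|\vartheta\|\}\,d\vartheta$$
is finite at $n=k$. Each subsequent likelihood-ratio factor has conditional mean one. Thus $(M_n)_{n\ge k}$ is a nonnegative martingale and is almost surely bounded.

Fix $\vartheta\in\Theta$. The set $(\vartheta+B_n)/2$ has volume $cn^{-9}$. On this set, concavity and (i) give $\tilde L_n\ge\{\tilde L_n(\vartheta)-C\}/2$, and the norm is at least $\|\vartheta\|/2-1$. Therefore
$$cn^{-9}\exp\big[\{\tilde L_n(\vartheta)+c_0\|\vartheta\|\}/2\big]\le\sup_jM_j.$$
This proves the bound for $\tilde L_n$. The bound for $L_n$ follows from $3\log r\le C+c_0r/2$. ∎

## S2 Proof of Theorem 1

**Part (i).** The likelihood-ratio case follows from $\max\ell_{n-1}\ge\ell_{n-1}(\vartheta_0)$.

For the fiducial case, Lemma S1(i) gives $\int e^{\tilde L_{n-1}}\ge cn^{-9}$. On the set $\{L_{n-1}<-T\log n\}$, Lemma S1(ii) gives
$$e^{\tilde L_{n-1}}\le(n^{-T}r^{-3})^{1/4}\,(n^Ce^{-c\|\vartheta\|})^{3/4}.$$
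The right side is integrable over $\Theta$. For sufficiently large $T$, this set therefore has fiducial probability less than $n^{-A}$ for all large $n$. Its complement is convex and meets both $\{\lambda_n\le s_n\}$ and $\{\lambda_n\ge s_n\}$. By continuity, the complement contains a point at which $\lambda_n=s_n$.

**Part (ii).** Let $\vartheta_n=(r_n,p_n,q_n)$ be the supporting points. Lemma S1(ii) and the identity $L_{n-1}=\tilde L_{n-1}+3\log r$ give, for large $n$,
$$\|\vartheta_n\|\le C\log n,\qquad r_n\ge n^{-C}.\tag{S5}$$
Let $U_j$ be the log hazard ratio of $\vartheta_n$. There is a point $\vartheta_n'\in\Theta$, with shape coordinate $(1+r_n)/2$, whose log hazard ratio is $U_j/2$ for every $j$. By (S4) and Lemma S1(ii),
$$\sum_{j<n}\int_{-\infty}^{W_j}(e^{U_j(w)/2}-1)^2e^w\,dw=2L_{n-1}(\vartheta_n')-L_{n-1}(\vartheta_n)\le C\log n.$$
Apply the reverse triangle inequality in $L^2((-\infty,w_j],e^wdw)$. For any $J\subset\{1,\dots,n-1\}$ and any $w_j\le W_j$, we obtain
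$$\sum_{j\in J}\big\{e^{(r_nw_j+p_n+q_nj)/2}-e^{w_j/2}\big\}^2\le C\log n.\tag{S6}$$

Almost surely, $\varepsilon_n>-2\log n$ for all large $n$, by the Borel–Cantelli lemma. Also, the indices with $\varepsilon_n\ge0$ have asymptotic density $1/e$. Fix a path with these properties. If
$$s_n\le-2\log n\quad\text{for all large }n,\tag{S7}$$
then only finitely many failures occur, and the second alternative holds.

Otherwise, take a large $N$ with $s_N>-2\log N$, and write $\omega=\log N$. The constants in the next three steps do not depend on $N$.

*Step 1: the trend is bounded above.* For $N<n\le2N$, apply (S6) with $J=\{N\}$ and $w_N=-2\omega$. This gives $q_nN\le\log(C\omega)+2\omega r_n+|p_n|$. By (S5),
$$q_n\le C\omega^2/N.\tag{S8}$$

*Step 2: few cycles end very early.* Call $j\in(N,2N]$ *early* if $\varepsilon_j\ge0$ and $s_j<-2\log\omega$. For early $n$, equations (S1), (S5) and (S8) give
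$$r_n|s_n|=p_n+q_nn+\log(r_n/\kappa)\le C\omega^2,\qquad 0\le\log|s_n|\le C\omega.$$
Partition the range of $(j,\log|s_j|)$ into $O(\omega^7)$ cells with sides at most $N\omega^{-3}$ and $\omega^{-3}$. If $j<n$ are early and lie in the same cell, then $r_n|s_j-s_n|\le C/\omega$ and $q_n(n-j)\le C/\omega$. Consequently,
$$r_ns_j+p_n+q_nj=\log(\kappa/r_n)+r_n(s_j-s_n)-q_n(n-j)\ge\log(c/\omega).$$
Since $W_j=s_j$ and $e^{s_j}\le\omega^{-2}$, each such $j$ contributes at least $c/\omega$ to (S6) with $w_j=s_j$. Taking $n$ to be the last early index in a cell shows that the cell contains $O(\omega^2)$ early indices. There are thus $O(\omega^9)$ early indices in total.

*Step 3: the parameter is localized.* Put $w_0=-2\log\omega$. By Step 2, each of $(N,5N/4]$ and $(7N/4,2N]$ contains at least $cN$ indices with $W_j\ge w_0$. Fix $n\in(2N,8N]$, and put $d_j(w)=(r_n-1)w+p_n+q_nj$. Applying (S6) to these indices, at $w_0$ and at $w_0-1$, gives
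$$\sum_j\big[(e^{d_j(w_0)/2}-1)^2+(e^{d_j(w_0-1)/2}-1)^2\big]\le C\omega^3.$$
Each of the two intervals therefore contains an index with $|d_j(w_0)|+|d_j(w_0-1)|\le C\xi$, where $\xi=\omega^{3/2}N^{-1/2}$. Taking differences yields
$$|r_n-1|\le C\xi,\qquad |q_n|\le C\xi/N,\qquad |p_n|\le C\xi\log\omega.$$
By (S1), $|s_n-\log\kappa|\le Cn^{-1/2}\log^2n$ throughout $(2N,8N]$.

In particular, $s_{4N}>-2\log(4N)$. The three steps can therefore be repeated with $4N,16N,\dots$ in place of $N$. The resulting intervals cover all $n>2N$, which proves (1). ∎

If $a$ is known, the coordinate $q$ is absent and the fiducial weight is $r^{-2}$. The arguments above are otherwise unchanged. The hypothesis $s_N>-2\log N$ was used only to obtain (S8), which now holds automatically. This proves the Remark in Section 3.2.

## S3 Proof of Theorem 2(a)

The policies in question are likelihood supported. By Section S2, it suffices to rule out (S7). Suppose, therefore, that $\delta_j=0$ and $s_j\le-2\log j$ for all $j>N$, where $N\ge k$. For $n>N$,
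$$\ell_{n-1}(\vartheta)=\ell_N(\vartheta)-\sum_{N<j<n}e^{rs_j+p+qj}.\tag{S9}$$
On $[1,2]\times[-1,0]^2$, the sum is at most $\sum j^{-2}$. Hence, uniformly in $n$,
$$\max\ell_{n-1}\ge-C,\qquad\int e^{\tilde\ell_{n-1}}\ge c.\tag{S10}$$
Write $\bar s_n=s_n/n$.

**Claim.** *There is $H\ge1$ such that, for every large $n$, some $j$ with $n-\lceil HK_n^2\rceil\le j<n$ satisfies*
$$\bar s_n-\bar s_j\ge\frac1{nK_n}.$$

Write $K=K_n$ and $D=\lceil HK^2\rceil$, with $H$ to be chosen. Since $K_n=O(\log n)$, we may assume that $D\le n/(2K)$ and $n>2N$. Suppose that the inequality fails for all $D$ indices $j$. Put
$$v=rs_n+p+qn-\log(\kappa/r),\qquad x=r+|p|.$$
Then $\{\lambda_n\le s_n\}=\{v\ge0\}$. On this set, with $t=j/n\in[1-1/(2K),1)$,
$$\begin{aligned}rs_j+p+qj&=rj(\bar s_j-\bar s_n)+t\{v+\log(\kappa/r)\}+(1-t)p\\&\ge v/2-x/K-\log(1+x/\kappa).\end{aligned}$$
Define $b(x)=e^{-x/K}/(1+x/\kappa)$. By (S3) and (S9), there are fixed constants $c_1,C_1$ such that, on $\{v\ge0\}$,
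$$\max(\ell_{n-1},\tilde\ell_{n-1})\le C_1-c_1x-Db(x)e^{v/2}.$$

Given $T>0$, we can choose $H$ so that
$$c_1x/2+(D-1)b(x)\ge TK\qquad\text{for all }x>0,\ K\ge1.$$
Indeed, the first term suffices when $x\ge2TK/c_1$. For smaller $x$,
$$b(x)\ge\frac{e^{-2T/c_1}}{K\{1+2T/(c_1\kappa)\}},$$
while $D-1\ge(H-1)K^2$. With this choice of $H$, on $\{v\ge0\}$,
$$\max(\ell_{n-1},\tilde\ell_{n-1})\le C_1-TK-c_1x/2-b(x)e^{v/2}.\tag{S11}$$

If $s_n=\lambda_n(\vartheta_n)$ with $\vartheta_n\in\mathcal R_n(K_n)$, then $v=0$ at $\vartheta_n$, and (S10) gives $\ell_{n-1}(\vartheta_n)\ge-C-K$. This contradicts (S11) for a sufficiently large fixed $T$.

For the fiducial policy, integrate (S11) using $dq=dv/n$ and
$$\int_0^\infty e^{-b(x)e^{v/2}}\,dv\le2+2\log\frac1{b(x)}\le2+2x(1+1/\kappa).$$
Together with (S10), this gives $\gamma_n\le Ce^{-TK}/n$, with $C$ independent of $T$ and $n$. For a sufficiently large fixed $T$, this contradicts $\gamma_n\ge e^{-K}/n$. The claim follows.

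Now define
$$P_n=\bar s_n-\frac1{4H}\sum_{i\le n}\frac1{iK_{2i}^3}.$$
For the index $j$ supplied by the claim, we have $j\ge n/2$ and $n-j\le2HK_n^2$. By monotonicity,
$$\sum_{i=j+1}^n\frac1{iK_{2i}^3}\le\frac{4H}{nK_n}.$$
Thus $P_n\ge P_j$, and induction shows that $P_n$ is bounded below. Monotonicity and $S=\infty$ also imply $\sum_i1/(iK_{2i}^3)=\infty$. Hence $\bar s_n\to\infty$, contradicting (S7). ∎

## S4 Proof of Theorem 2(b)

For regular $\mathbf y$, let $\sigma_n(\mathbf y,\kappa)$, $n>k$, be the thresholds $s_n$ that the policy produces when $\boldsymbol\varepsilon=\mathbf y$ and no further failure occurs. The following lemma applies to all three policies of Section 2.2.

**Lemma S2.** *Let $E$ be a Borel set of regular vectors with $\Pr(\boldsymbol\varepsilon\in E)>0$. Suppose that, for each $\mathbf y\in E$,*

(A) *$\sigma_n(\mathbf y,\kappa)\to-\infty$ as $\kappa\to0$, for each $n>k$;*

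(B) *there are $c,C>0$ such that $\sigma_n(\mathbf y,\kappa)\le C-cn$ for all $n>k$ and all sufficiently small $\kappa$.*

*Then $\liminf_{\kappa\to0}\Pr(\mathcal L)\ge\Pr(\boldsymbol\varepsilon\in E)$, and $\Pr(\mathcal L)>0$ for every $\kappa>0$.*

*Proof.* Given $\boldsymbol\varepsilon=\mathbf y$, the probability of no further failure is $\exp(-\sum_{n>k}e^{\sigma_n})$. For $\mathbf y\in E$, it tends to one by dominated convergence. Fatou's lemma gives the first assertion.

Now fix $\kappa$. By the first assertion, there is $\kappa'>0$ such that
$$E'=\{\mathbf y:\limsup_n\sigma_n(\mathbf y,\kappa')/n<0\}$$
has positive Lebesgue measure. Put $R=\kappa/\kappa'$, and consider the transformation $(w,r,\kappa')\mapsto(w/R,Rr,\kappa)$. It changes the log-likelihood by a constant, multiplies $r^{-3}d\vartheta$ by a constant, and divides $\lambda_n$ by $R$. Induction on $n$ gives
$$\sigma_n(\mathbf y/R,\kappa)=\sigma_n(\mathbf y,\kappa')/R.$$
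Thus $\mathcal L$ has positive conditional probability whenever $\boldsymbol\varepsilon\in E'/R$. This set has positive probability, since $\boldsymbol\varepsilon$ has an everywhere positive density. ∎

We verify (A) and (B) for every regular $\mathbf y$. This proves Theorem 2(b), because $C_f/C_p\to\infty$ is equivalent to $\kappa\to0$. Along the failure-free path,
$$\ell_{n-1}=\ell_k-\sum_{k<j<n}e^{r\sigma_j+p+qj}\le\ell_k.\tag{S12}$$

**Verification of (A).** Use induction on $n$. If the earlier thresholds tend to $-\infty$, then $\ell_{n-1}\to\ell_k$ pointwise. By dominated convergence, the fiducial distribution converges in total variation to the initial one. Since $\lambda_n(\vartheta)\to-\infty$ for every $\vartheta$, its $\gamma_n$-quantile tends to $-\infty$.

The likelihood-ratio threshold is at most $\lambda_n$ evaluated at the ML estimate. For small $\kappa$, that estimate lies in the compact set $\{\ell_k\ge\ell_k(\vartheta_0)-1\}$, on which $\lambda_n\to-\infty$ uniformly.

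**Verification of (B).** Let $M=\max_{i\le k}(y_i+2i)$. For $b\in[-2,-1]$ and $\rho\ge1$, define
$$Q_n(b,\rho)=\{\vartheta:\ \rho\le r\le2\rho,\ \ 0\le p+rM+\log\rho\le1,\ \ 0\le q+rb\le1/n\}.$$
This set has volume $\rho/n$. On it, for $j\le n$ and any $w$,
$$0\le(rw+p+qj)-\{r(w-M-bj)-\log\rho\}\le2.\tag{S13}$$
In particular, $-C\rho\le u_i\le2$ for $i\le k$. Hence there is $C_0>0$, depending only on $\mathbf y$, such that
$$\min(\ell_k,\tilde\ell_k)\ge-C_0\rho\quad\text{on }Q_n(b,\rho).\tag{S14}$$
Set
$$\rho_n=\frac{K_n}{4C_0},\qquad\Xi=256e^2C_0^2,\qquad b_n=-1-\Xi\sum_{i>n}\frac1{iK_i^3},\qquad h_n=M+b_nn.$$
Since $S<\infty$, we have $K_n\to\infty$ and $b_n\uparrow-1$. Choose $n_1>k$, independent of $\kappa$, such that for all $n\ge n_1$ the assumed condition on $\gamma_n$ or $\Delta_n$ holds and
$$\rho_n\ge1,\qquad b_n\ge-2,\qquad\max\ell_k\le K_n/2,\qquad\int e^{\tilde\ell_k}<\rho_ne^{K_n/2}.$$
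By (A), for all sufficiently small $\kappa\le1$, we have $\sigma_j\le h_j$ for $k<j<n_1$. We extend this bound to all $j>k$ by induction.

Let $n\ge n_1$, assume the bound for $k<j<n$, and take $\vartheta\in Q=Q_n(b_n,\rho_n)$. By (S13),
$$rh_n+p+qn\ge-\log\rho_n\ge\log(\kappa/r),$$
so $\lambda_n(\vartheta)\le h_n$. For $j<n$, monotonicity gives $b_n-b_j\ge\Xi(n-j)/(nK_n^3)$. Also, $j(n-j)/n\ge\min(j,n-j)/2$. Using (S13) again,
$$\sum_{k<j<n}e^{r\sigma_j+p+qj}\le\frac{2e^2}{\rho_n}\sum_{i\ge1}\exp\Big(-\frac{\rho_n\Xi i}{2K_n^3}\Big)\le\frac{4e^2K_n^3}{\rho_n^2\Xi}=\frac{K_n}4.$$
With (S12) and (S14), this gives $\min(\ell_{n-1},\tilde\ell_{n-1})\ge-K_n/2$ on $Q$. Thus $Q\subset\mathcal R_n(K_n)$, and the fiducial probability of $Q$ is at least
$$\frac{(\rho_n/n)e^{-K_n/2}}{\int e^{\tilde\ell_k}}>\frac{e^{-K_n}}n.$$
Under either policy, it follows that $\sigma_n\le h_n$. Since $h_n\le M-n$, condition (B) holds. ∎

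## S5 Proof of Theorem 3

The Wald bound is invariant under smooth reparametrization, because the score vanishes at the ML estimate. Put $B=\log(1/\kappa)$ and write
$$\lambda_n=-Bg_1-ng_2-g_0,\qquad g_1=\frac1r,\quad g_2=\frac qr,\quad g_0=\frac{p+\log r}r.$$
Fix a regular $\mathbf y$. Let $\hat\vartheta$ and $I$ be the ML estimate and observed information from the first $k$ cycles. Hats denote evaluation at $\hat\vartheta$, and $\|x\|_*^2=x^TI^{-1}x$. Define
$$\psi(B,t)=B\hat g_1+t\hat g_2+z\|B\nabla\hat g_1+t\nabla\hat g_2\|_*.$$
Let $E$ be the set of regular $\mathbf y$ for which $\psi>0$ on $[0,\infty)^2\setminus\{0\}$. It contains the open set $\{\hat g_2>0\}$. That set is nonempty, because replacing $y_i$ by $y_i-Gi$ adds $G$ to $\hat g_2$.

Fix $\mathbf y\in E$. The vectors $\nabla\hat g_1$ and $\nabla\hat g_2$ are linearly independent. By homogeneity and compactness, there is $\xi>0$ such that, for $B,t\ge0$,
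$$\psi(B,t)\ge2\xi(B+t),\qquad z\|B\nabla\hat g_1+t\nabla\hat g_2\|_*\ge3\xi(B+t).\tag{S15}$$
We show by induction that, for all sufficiently large $B$,
$$|\sigma_n+\psi(B,n)|\le\xi(B+n)\qquad\text{for all }n>k.\tag{S16}$$

Let $\mathcal N\subset\Theta$ be a compact ball around $\hat\vartheta$ on which $|g_2-\hat g_2|\le\xi$. Suppose that (S16) holds for $k<j<n$. Then $|\sigma_j|\le C(B+j)$, and (S15) gives $\sigma_j+g_2j\le-\xi(B+j)$ on $\mathcal N$. Hence, on $\mathcal N$,
$$r\sigma_j+p+qj=r(\sigma_j+g_2j)+p\le C-c(B+j).$$
By (S12), the function $\ell_k-\ell_{n-1}$ and its first two derivatives are bounded on $\mathcal N$ by
$$C\sum_{j\ge1}(B+j)^2e^{-c(B+j)}.$$
This bound does not depend on $n$ and tends to zero as $B\to\infty$. Since $\ell_{n-1}$ is concave and $\ell_k$ has a strict maximum at $\hat\vartheta$, the ML estimate and observed information after $n-1$ cycles tend to $\hat\vartheta$ and $I$, uniformly in $n$. Therefore $\sigma_n=-\psi(B,n)+o(B+n)$ as $B\to\infty$, uniformly in $n$. A single sufficiently large lower limit on $B$ thus closes the induction for every $n$.

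By (S15) and (S16), $\sigma_n\le-\xi(B+n)$. Conditions (A) and (B) of Lemma S2 follow. Consequently, $\Pr(\mathcal L)>0$ for every $\kappa$, and $\liminf_{\kappa\to0}\Pr(\mathcal L)\ge\Pr(\boldsymbol\varepsilon\in E)$.

Finally, put $\mathrm{se}_i=\|\nabla\hat g_i\|_*$. The triangle inequality gives
$$\psi(B,t)\ge B(\hat g_1-z\,\mathrm{se}_1)+t(\hat g_2+z\,\mathrm{se}_2).$$
Thus $E$ contains $\{\hat g_1>z\,\mathrm{se}_1,\ \hat g_2>-z\,\mathrm{se}_2\}$.

We now use Theorem 6 of Wu et al. (2026) and the Hessian limit in its proof. For $k$ uncensored cycles and $D_k=\operatorname{diag}(k^{3/2},k^{1/2},k^{1/2})$, they state that $D_k(\hat\theta-\theta_0)$ converges in distribution to $N(0,\Sigma^{-1})$ for a positive definite $\Sigma$. They also state that the observed information for $\theta$, multiplied on both sides by $D_k^{-1}$, converges in probability to $\Sigma$.

Since $g_1=m_0/m$ and $g_2=m_0\log(a/a_0)$, it follows that $\hat g_1\to1$ and $\mathrm{se}_1\to0$ in probability, while $\hat g_2/\mathrm{se}_2$ converges in distribution to $N(0,1)$. Hence $\liminf_{k\to\infty}\Pr(\boldsymbol\varepsilon\in E)\ge\Phi(z)$. ∎

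## References

Bather, J. A. (1977). On the sequential construction of an optimal age replacement policy. *Bulletin of the International Statistical Institute*, 47, 253–266.

Coolen-Schrijner, P. and Coolen, F. P. A. (2007). Nonparametric adaptive age replacement with a one-cycle criterion. *Reliability Engineering & System Safety*, 92, 74–84.

Cooper, W. L., Homem-de-Mello, T. and Kleywegt, A. J. (2006). Models of the spiral-down effect in revenue management. *Operations Research*, 54, 968–987.

Drent, C., Kapodistria, S. and Boxma, O. (2020). Censored lifetime learning: Optimal Bayesian age-replacement policies. *Operations Research Letters*, 48, 827–834.

Fox, B. (1967). Adaptive age replacement. *Journal of Mathematical Analysis and Applications*, 18, 365–376.

Frees, E. W. and Ruppert, D. (1985). Sequential nonparametric age replacement policies. *Annals of Statistics*, 13, 650–662.

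Ganesaraman, A. and Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.

Garivier, A. and Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *Proceedings of the 24th Conference on Learning Theory*.

Hannig, J. (2009). On generalized fiducial inference. *Statistica Sinica*, 19, 491–544.

Keskin, N. B. and Zeevi, A. (2018). On incomplete learning and certainty-equivalence control. *Operations Research*, 66, 1136–1167.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3, 50–73.

Lam, Y. (1988). Geometric processes and replacement problem. *Acta Mathematicae Applicatae Sinica*, 4, 366–377.

Menyhértová, V. (1980). On adaptive replacement policies. *Kybernetika*, 16(6).

Moradi, P., Arts, J., Drent, M. and Drent, C. (2026). Risk or replace: Efficient asymptotics for data-driven maintenance. arXiv:2606.14706.

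Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1397–1409.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *Advances in Neural Information Processing Systems*, 26.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 339–362.

Wu, W., Wang, B. X., Wang, W. and Chen, P. (2026). Finite-horizon maintenance under geometric-process models: Quantifying model and decision uncertainty. arXiv:2610.32108.
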